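# Federated Graph Neural Networks with Provably Fewer than $\epsilon^{-2}$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph is split among organizations, computing the gradient of a graph neural network (GNN) requires messages across client boundaries. Guo et al. give a method that reaches an $\epsilon$-stationary point in $O(\epsilon^{-3})$ communication rounds. Distributed gradient descent needs $O(\epsilon^{-2})$ rounds, which is optimal for black-box smooth objectives. We show that GNN training is not subject to this barrier. Our server uses the known architecture to learn, from aggregated gradients alone, how the gradient changes between rounds.

For activations and losses with Lipschitz first derivatives, the method needs $\tilde O(\epsilon^{-12/7})$ rounds and $\tilde O(\epsilon^{-26/7})$ sampled nodes. Neither bound depends on the graph size, the degrees, the partition, or the input and hidden dimensions. With Lipschitz second derivatives, the bounds become $\tilde O(\epsilon^{-4/3})$ and $\tilde O(\epsilon^{-3})$. These results use exponential computation on the server. For entire activations and losses, such as GELU with the squared loss, we obtain $O(\epsilon^{-4/3})$ rounds in polynomial time.

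## 1 Introduction

Transaction networks and other relational datasets are often held in pieces by institutions that may not pool their records. A GNN trained on such data must use the edges between the pieces, since these can carry the patterns of interest.

Federated learning lets each institution keep its piece, but message passing couples the clients. Each synchronization moves boundary embeddings as well as model parameters, so the number of rounds is a central cost.

Guo et al. [1] reduce this cost by reusing moving averages of embeddings. Their main theorem bounds the expected squared gradient norm of CE-FedGNN by $O(R^{-2/3})$ after $R$ rounds. Accuracy $\epsilon$ then takes $O(\epsilon^{-3})$ rounds and $O(p^{-2}\epsilon^{-4})$ iterations, where $p$ is the smallest probability of sampling a node. Computing an accurate gradient in every round improves the rate to $O(1/R)$. No dimension-free analysis that uses only smoothness can go further [14].

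A GNN objective has more structure than smoothness. The server knows the activation and the loss, and the unknown data enter only through bounded linear maps, averages and labels. We use this structure to forecast gradients between rounds. A stale gradient has error proportional to the distance traveled. On average, our forecast has an error that is smaller by a polynomial factor in $R$.

**The paper makes three contributions.**

- **Fewer rounds without extra smoothness.** We prove the rate $\tilde O(R^{-7/6})$ on every graph and partition. With $T$ sampled nodes, this is a rate of $\tilde O(T^{-7/13})$ in $\tilde O(T^{6/13})$ rounds, with no dependence on $p$. The corresponding bounds in [1] are $O(T^{-1/2})$ and $O(T^{3/4})$.
- **Faster rates for smoother models or bounded degrees.** Under either condition, the rate improves to $\tilde O(R^{-3/2})$.
- **A polynomial-time version.** For entire activations and losses, a kernel forecaster attains $O(R^{-3/2})$.

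| Method | Extra condition | Rounds | Client work | Server time |
|---|---|---|---|---|
| CE-FedGNN [1] | none | $O(\epsilon^{-3})$ | $O(p^{-2}\epsilon^{-4})$ iterations | polynomial |
| Gradient descent with multilevel sampling [4] | none | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ | polynomial |
| Theorem 3.4 | none | $\tilde O(\epsilon^{-12/7})$ | $\tilde O(\epsilon^{-26/7})$ | exponential |
| Theorem 3.4 | (D), $Q\le\epsilon^{-2}$ | $\tilde O(Q^{1/3}\epsilon^{-4/3})$ | $\tilde O(Q^{1/3}\epsilon^{-10/3})$ | exponential |
| Theorem 3.4 | (H) | $\tilde O(\epsilon^{-4/3})$ | $\tilde O(\epsilon^{-3})$ | exponential |
| Theorem 3.5 | (H), (E) | $O(\epsilon^{-4/3})$ | $\tilde O(\epsilon^{-3})$ | $O(d\epsilon^{-10/3})$ |

*Table 1: Cost of reaching an $\epsilon$-stationary point. The conditions and $Q$ are defined in Section 3, and $d$ is the number of parameters.*

## 2 Related Work

**Graph Neural Networks and Sampling.** Neighbor sampling [2] gives biased gradients, which historical embeddings help to correct [3]. Recursive multilevel Monte Carlo estimates nested averages and their gradients at cost $\tilde O(\epsilon^{-2})$ [4, 5]. It can be combined with recursive variance reduction [6, 7]. Our client-side estimator adapts these techniques.

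**Federated Learning and Federated GNNs.** FedGCN [8] exchanges aggregated features before training, CE-FedGNN [1] reuses moving averages, and SNI-GNN [9] extrapolates embeddings linearly. For two-level conditional objectives, Wu et al. [10] obtain $O(\epsilon^{-2})$ rounds with $O(\epsilon^{-5})$ samples. Rounds can be saved when the clients' Hessians are similar [11, 12], which we do not assume. Correcting a surrogate with the last global gradient is the idea behind DANE [12]. FedDM [13] builds surrogates from synthetic data sent by clients. Our server receives only gradients.

**Complexity of Finding Stationary Points.** For black-box smooth functions, $\Omega(\epsilon^{-2})$ queries are necessary [14], and the same barrier holds for constrained problems [15]. With Lipschitz second or third derivatives, the optimal deterministic, dimension-free gradient complexities for unconstrained problems are $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ [16].

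The closest method to ours is that of Jiang, Mokhtari and Patitucci [17]. They learn a Hessian approximation online and need $O(d^{1/4}\epsilon^{-13/8})$ gradients. Adil et al. [18] need $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$. Both results require a Lipschitz Hessian. We learn a nonlinear model of the gradient, and our general bound does not require a Hessian to exist. Querying a random point of the last move follows [19].

**Online Learning.** We use sequential covers [20], experts indexed by their mistakes [21, 22], Maurey's sampling argument at several scales [23], layerwise covers of networks [24], and chained exponential weights [25, 26]. The kernel in Section 3.3 comes from improper learning of halfspaces and networks [27, 28]. The main new estimate is Lemma B.3, which covers the *changes* of the gradient along a slowly moving trajectory.

## 3 Method

We first give the general algorithm and then a polynomial-time version.

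### 3.1 Problem Statement

The nodes of a finite graph are divided among $N$ clients. Starting from features $h^{(0)}(v)\in\mathbb R^{d_0}$, layer $l=1,\dots,L$ computes

$$\hat h^{(l)}(v)=\sum_u P^{(l)}(v,u)\,h^{(l-1)}(u),\qquad z^{(l)}(v)=W^{(l)}\hat h^{(l)}(v)\in\mathbb R^{d_l},\qquad h^{(l)}(v)=\phi(z^{(l)}(v)).$$

Each $P^{(l)}(v,\cdot)$ is a probability vector. This includes the GraphSAGE-mean layers and the edge representation of [1], followed by a dense prediction head (Appendix A).

A training node or edge $x$ has loss $\mathcal L(W;x)=\ell(z^{(L)}(x),y_x)$. If client $i$ holds the training set $\mathcal X_i$, the objective is

$$F(W)=\frac1N\sum_{i=1}^N\frac1{|\mathcal X_i|}\sum_{x\in\mathcal X_i}\mathcal L(W;x)=:\mathbb E_{x\sim\pi}\,\mathcal L(W;x).$$

In a **round**, the server broadcasts one model, the clients run one joint forward and backward pass on a batch, and the server receives the sum of their gradient contributions. This takes $O(L)$ message exchanges. **Client work** is the number of sampled nodes, counted with multiplicity over all layers, clients and rounds. The server knows the architecture, $\phi$ and $\ell$, and holds no data.

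### 3.2 A Communication-Efficient Algorithm

Norms are Euclidean, or Frobenius for matrices. A function is $C_1$-smooth if its gradient is $C_1$-Lipschitz.

**Assumption 3.1.**

1. The activation $\phi$ acts coordinatewise and is $C_0$-Lipschitz and $C_1$-smooth.
2. There are at most $c$ labels, and $d_L\le c$. Each $\ell(\cdot,y)$ is $C_1$-smooth, with $\|\nabla\ell(0,y)\|\le C_0$.
3. The parameters lie in $\mathcal W=\{W\in\mathbb R^d:\|W\|\le C_W\}$. The features, and the vector $\phi(\mathbf 0)$ of each hidden layer, have norm at most $C_H$.

These are the smoothness and boundedness conditions of [1], with the head and the loss made explicit. We assume nothing about the variance of local gradients or the similarity of clients. Two optional conditions give faster rates.

- **(H)** $\phi''$ and every $\nabla^2\ell(\cdot,y)$ exist and are $C_2$-Lipschitz.
- **(D)** Every $P^{(l)}(v,\cdot)$ is uniform on at most $D$ nodes, and $Q:=d_0D^L\le R$.

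Throughout, $R\ge3$. The letter $C$ denotes constants depending only on $L,c,C_0,C_1,C_W,C_H$, and on $C_2$ under (H). The notation $\tilde O$ hides factors $C\log^C R$.

Appendix A shows that $F$ is $C_F$-Lipschitz and $C_F$-smooth on $\mathcal W$ for such a constant $C_F$. Let $\eta=1/C_F$, and let $\Pi$ be the projection onto $\mathcal W$. We measure stationarity by the gradient mapping

$$\Gamma(W,g)=\frac{W-\Pi(W-\eta g)}{\eta},\qquad \Gamma(W)=\Gamma(W,\nabla F(W)).$$

If $\|W\|\le C_W-1$, then $\Gamma(W)=\nabla F(W)$. So if one assumes bounded iterates, as [1] does, and takes $C_W$ one larger than that bound, our guarantees concern $\nabla F$ itself.

**Gradient estimation.** Let $W_r$ be the model broadcast in round $r$, let $g_r$ be the returned gradient, and put $\xi_r=g_r-\nabla F(W_r)$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $n\ge1$ be an integer. For adaptively chosen $W_0,\dots,W_R\in\mathcal W$, the clients can ensure $\mathbb E\|\xi_r\|^2\le\tilde O(1/n+1/R^2)$ for all $r$, with expected work $\tilde O(nR)$. If (H) holds and $\|W_r-W_{r-1}\|\le\rho$ for a fixed $\rho\in[1/R,1]$, expected work $\tilde O(R+nR\rho)$ suffices.*

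**Remark.** The clients may instead process the whole graph, in which case $\xi_r=0$.

**Gradient forecasting.** Within distance $\rho$ of $W_{r-1}$, the server predicts the gradient by

$$\hat G_r(Y)=g_{r-1}+\rho\,S_r(Y).$$

A *forecaster* is a rule that constructs the function $S_r$ from $(W_t,g_t)_{t<r}$. Set

$$B=\begin{cases}R^{1/3}&\text{in general},\\ 1&\text{under (H)},\\ \sqrt Q&\text{under (D)},\end{cases}\qquad \rho=B^{-1/2}R^{-1/4},\qquad K=\lceil\sqrt R\,\rceil. \tag{1}$$

**Lemma 3.3.** *Under Assumption 3.1, in each case of (1), there is a deterministic forecaster that does not depend on the graph and has the following property. For all $W_0,\dots,W_R\in\mathcal W$ with $\|W_r-W_{r-1}\|\le\rho$, and all vectors $g_0,\dots,g_R$,*

$$\|S_r(\cdot)\|\le C,\qquad \sum_{r=1}^R\|\hat G_r(W_r)-\nabla F(W_r)\|\le\tilde O(\rho B\sqrt R)+9\sum_{r=0}^R\|\xi_r\|. \tag{2}$$

**Remark.** To predict how $\phi'$ changes over a step of length $\rho$, one must locate its argument to precision $\rho$. Our cover records the pre-activations once every $m$ rounds and describes their increments in between. These two descriptions have lengths about $R/m$ and $m^2$. Choosing $m=R^{1/3}$ gives total length $B^2=R^{2/3}$.

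The forecast need not be continuous or be the gradient of any function. The server therefore checks it at a random point of the path it has followed. Below, $\operatorname{clip}_a$ is the projection onto the centered ball of radius $a$.

> **Algorithm 1: Federated GNN training with gradient forecasts**
>
> **On the server:**
> 1. Choose $W_0\in\mathcal W$, set $Y_{1,0}=W_0$, and obtain $g_0$ from the clients.
> 2. For $r=1,\dots,R$:
>    - For $k=0,\dots,K-1$, set $Y_{r,k+1}=Y_{r,k}-\operatorname{clip}_{\rho/(2K)}\big(\eta\,\Gamma(Y_{r,k},\hat G_r(Y_{r,k}))\big)$.
>    - Draw a fresh uniform $k_r\in\{0,\dots,K-1\}$. Set $W_r=Y_{r,k_r}$ and $Y_{r+1,0}=Y_{r,K}$.
>    - Broadcast $W_r$, obtain $g_r$, and update the forecaster.
> 3. Take the $\lceil R/2\rceil$ rounds $r\ge1$ with the smallest $\|\Gamma(W_r,g_r)\|$. Choose one uniformly and output its model $\hat W$.
>
> **On the clients:** given $W_r$, jointly compute $g_r$ as in Lemma 3.2.

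**Theorem 3.4.** *Let Assumption 3.1 hold. Run Algorithm 1 with the parameters (1) and the forecaster of Lemma 3.3. If $\mathbb E\|\xi_r\|^2\le\sigma^2$ for every $r$, then*

$$\mathbb E\|\Gamma(\hat W)\|^2\le\tilde O\!\left(\frac{B}{R^{3/2}}\right)+C\sigma^2 .$$

*The first term is $\tilde O(R^{-7/6})$ in general, $\tilde O(R^{-3/2})$ under (H), and $\tilde O(\sqrt Q\,R^{-3/2})$ under (D).*

**Remark.** To obtain $\mathbb E\|\Gamma(\hat W)\|^2\le\epsilon^2$, take $n=\tilde\Theta(\epsilon^{-2})$ in Lemma 3.2. In general, $R=\tilde O(\epsilon^{-12/7})$ rounds suffice, and the work is $\tilde O(nR)=\tilde O(\epsilon^{-26/7})$. Under (H), $R=\tilde O(\epsilon^{-4/3})$ suffices, and the work is $\tilde O(R+nR^{3/4})=\tilde O(\epsilon^{-3})$. Under (D), $R=\tilde O(Q^{1/3}\epsilon^{-4/3})$ suffices when $Q\le\epsilon^{-2}$.

The stale forecast $S_r=0$ satisfies (2) with $B=\sqrt R$, which gives the usual rate $1/R$. The gain beyond that rate is therefore due to learning. The errors $\xi_r$ may be biased and dependent, so the theorem also covers added noise and compression.

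### 3.3 Polynomial-Time Extension via Kernels

The forecaster of Lemma 3.3 enumerates exponentially many experts. This can be avoided under the following condition.

- **(E)** $\phi$ and every $\ell(\cdot,y)$ extend to entire functions.

GELU and erf activations with the squared loss satisfy both (E) and (H). So do Lipschitz activations and losses after convolution with a Gaussian of fixed width.

**Theorem 3.5.** *Let Assumption 3.1 and (E) hold, and suppose $\mathbb E\|\xi_r\|^2\le\sigma^2$ for every $r$. There is a forecaster for which Algorithm 1, with $\rho=R^{-1/4}$ and $K=\lceil\sqrt R\rceil$, satisfies*

$$\mathbb E\|\Gamma(\hat W)\|^2=O(R^{-3/2}+\sigma^2)$$

*and uses $O(dR^{5/2})$ arithmetic operations on the server. The constants may also depend on $\phi$, $\ell$ and the hidden widths, but not on the graph or on $d_0$.*

**Remark.** For a fixed architecture satisfying (E) and (H), even the server time $O(d\epsilon^{-10/3})$ is below the cost of the $\epsilon^{-4}$ model updates in [1].

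## 4 Conclusion

A server that knows the architecture can learn enough from aggregated gradients to train a federated GNN in polynomially fewer than $\epsilon^{-2}$ rounds. We obtained the exponent $12/7$ under first-order smoothness, and $4/3$ with one more derivative or with bounded degrees. We do not know whether either exponent is optimal, or whether the general bound can be attained in polynomial time.

## 5 Impact and Limitations

The results are theoretical, and we report no experiments. Theorem 3.4 bounds communication and client work, but its server is not practical. The constants and the powers of the logarithm grow with the depth. Independence of the widths relies on the norm bounds in Assumption 3.1.

Unlike CE-FedGNN, our protocol sends backward messages across clients, and it requires a dense head with a known loss. Fewer rounds mean fewer occasions on which embeddings are released, but we prove no privacy guarantee.

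## Appendix A: Graph Neural Networks

Each layer may have its own node set. GraphSAGE-mean takes $P^{(l)}(v,\cdot)$ uniform on the neighbors of $v$. An edge representation is a virtual node that averages its two endpoints. A dense layer has $P^{(l)}$ equal to the identity. The depth $L$ counts all these layers.

Write $\partial$ for the derivative in $W$, and $\odot$ for the coordinatewise product. The *state* of a node is

$$s^{(l)}(v)=\big(\hat h^{(l)}(v),\;W^{(l)}\partial\hat h^{(l)}(v)\big).$$

For $s=(\hat h,M)$, define the linear map $J_l(s)[U]=U^{(l)}\hat h+M[U]$. Then $\partial z^{(l)}=J_l(s^{(l)})$. Moreover, $J_l$ is linear in $s$, and $\|J_l(s)\|_{\rm op}\le2\|s\|$. Put

$$\Psi_l(W,s)=\Big(\phi(W^{(l)}\hat h),\;W^{(l+1)}\operatorname{diag}\big(\phi'(W^{(l)}\hat h)\big)J_l(s)\Big)\quad(l<L),$$

$$\Psi_L(W,s)=J_L(s)^\top\nabla\ell(W^{(L)}\hat h,y).$$

With $\mu^{(0)}(u)=(h^{(0)}(u),0)$, the chain rule gives

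$$s^{(l)}(v)=\sum_uP^{(l)}(v,u)\mu^{(l-1)}(u),\qquad \mu^{(l)}(v)=\Psi_l(W,s^{(l)}(v)),\qquad \mu^{(L)}(x)=\nabla\mathcal L(W;x). \tag{3}$$

These identities also hold for signed weights $P^{(l)}$.

The inequalities $\|AA'\|\le\|A\|\|A'\|_{\rm op}$, $\|\operatorname{diag}(u)\|_{\rm op}=\|u\|_\infty\le\|u\|$ and $\|\phi(z)\|\le C_H+C_0\|z\|$ involve no dimension. Applying them to each factor shows that, on $\mathcal W\times\{\|s\|\le a\}$, the map $\Psi_l$ is bounded and jointly Lipschitz with constants $C(1+a)^C$. Under (H), the product rule gives the same bounds for its derivative.

Induction in (3) now shows that $\nabla\mathcal L(W;x)$ is bounded by $C$ and is $C$-Lipschitz in $W$. This provides $C_F$. It also shows that moving every feature by at most $a$, within the ball of radius $C_H$, changes $\nabla\mathcal L(W;x)$ by at most $Ca$.

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 3.2

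**The estimator.** Let $I=\lceil\log_2R\rceil$. Set $\mu^{(l)}_{-1}=0$ for all $l$, and $\mu_j^{(0)}=\mu^{(0)}$ for $j\ge0$. For $0\le j\le I$, define

$$s_j^{(l)}(v)=\sum_{i=0}^j4^{i-j}\sum_{k=1}^{4^{j-i}}\Big[\mu_i^{(l-1)}(u_{ik})-\mu_{i-1}^{(l-1)}(u_{ik})\Big],\qquad \mu_j^{(l)}(v)=\Psi_l(W,s_j^{(l)}(v)).$$

The nodes $u_{ik}\sim P^{(l)}(v,\cdot)$ are independent, and every recursive call uses fresh randomness.

We claim that there are $A_l=\tilde O(1)$, with $A_l\ge1$, such that for all $v$ and $j$:

- $\|\mu_j^{(l)}(v)\|\le A_l$ surely;
- $\mathbb E\|\mu_j^{(l)}(v)-\mu^{(l)}(v)\|^2\le A_l^24^{-j}$;
- computing $\mu_j^{(l)}(v)$ samples at most $A_l4^j$ nodes.

This is clear for $l=0$. Suppose it holds for $l-1$, with $A=A_{l-1}$. Then $\|s_j^{(l)}\|\le2(I+1)A$. The expectation of $s_j^{(l)}$ telescopes, so its bias is at most $A2^{-j}$. A bracket at level $i$ has second moment at most $9A^24^{-i}$. By independence, the variance of $s_j^{(l)}$ is at most $9(I+1)A^24^{-j}$. The cost is at most $1+3(I+1)A4^j$. The bounds on $\Psi_l$ from Appendix A complete the induction.

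At the root, draw $x\sim\pi$, and draw $i\in\{0,\dots,I\}$ with probability $\nu_i\propto4^{-i}$. Then $\frac344^{-i}\le\nu_i\le4^{-i}$. The vector

$$Z=\big(\mu_i^{(L)}(x)-\mu_{i-1}^{(L)}(x)\big)/\nu_i$$

estimates $\nabla F(W)$ with bias at most $A_L/R$. Its second moment is at most $12(I+1)A_L^2$, and its expected cost is $\tilde O(1)$. Averaging $n$ independent copies proves the first claim.

**Implementation.** Since (3) holds for signed weights, this average is the gradient of a weighted sum of GNN losses on the sampled trees. The clients sample these trees layer by layer, and then run one forward and one backward pass. Each stage takes $O(L)$ exchanges. No Jacobian is formed or sent.

**Variance reduction under (H).** Let $\|W-W'\|\le\rho$, and let $s,s'$ be the states at these two models. With $\delta=(s-s')/\rho$,

$$\frac{\Psi_l(W,s)-\Psi_l(W',s')}{\rho}=\int_0^1\Psi_l'\big(W'+t(W-W'),\,s'+t(s-s')\big)\Big[\frac{W-W'}\rho,\delta\Big]dt .$$

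On a ball of radius $a$, the right side is bounded and Lipschitz in $(s,s',\delta)$, with constants $C(1+a)^C$ that do not depend on $\rho$. The preceding induction therefore applies to these triples. Hence using the same trees at $W$ and $W'$ estimates $\nabla F(W)-\nabla F(W')$ with bias $\tilde O(\rho/R)$, second moment $\tilde O(\rho^2)$ and expected cost $\tilde O(1)$. The two passes run in parallel.

Every $\lceil1/\rho\rceil$ rounds, compute $g_r$ afresh from $n$ copies of $Z$. In the other rounds, add to $g_{r-1}$ the average of $\lceil n\rho\rceil$ difference estimates. Between restarts, the conditional biases sum to $\tilde O(1/R)$. The centered errors are martingale differences, with total variance $\tilde O(1/n+\rho^{-1}\rho^2/(n\rho))=\tilde O(1/n)$. The expected work is $\tilde O(R+nR\rho)$. ∎

### B.2 Proof of Lemma 3.3

A *history* is a sequence $(W_0,W_1,U_1,\dots,W_R,U_R)$ with $W_r\in\mathcal W$, $\|W_r-W_{r-1}\|\le\rho$ and $\|U_r\|\le1$. A *process* $f=(f_1,\dots,f_R)$ takes values in a Euclidean space, and $f_r$ is a function of the history up to $(W_r,U_r)$. All ties and choices of bases below are resolved by fixed measurable rules.

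A finite set $\mathcal C$ of processes is an *$\alpha$-cover* of a family $\mathcal F$ if, for every $f\in\mathcal F$ and every history, some $e\in\mathcal C$ satisfies $\max_r\|e_r-f_r\|\le\alpha$ on that history. The choice of $e$ may depend on the whole history.

For $B\ge1$, call $\mathcal F$ *$B$-compressible* if its values have norm at most $C$ and, for each $\alpha\in(0,1]$, it has an $\alpha$-cover with

$$\log|\mathcal C|\le CB^2\alpha^{-2}\log^C(R/\alpha).$$

We use the following decomposition twice. Let $\alpha_0\ge1$ be a constant that bounds the values of $\mathcal F$, and put $\alpha_i=2^{-i}\alpha_0$. Take $\alpha_i$-covers $\mathcal C_i$, with $\mathcal C_0=\{0\}$, and define

$$\mathcal D_i=\{\operatorname{clip}_{3\alpha_i}(e-e'):e\in\mathcal C_i,\ e'\in\mathcal C_{i-1}\}.$$

Successive approximations of the same process differ by at most $3\alpha_i$. So for each $f\in\mathcal F$, each history and each $I$, there are $e^i\in\mathcal D_i$ with

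$$\max_r\Big\|f_r-\sum_{i=1}^Ie_r^i\Big\|\le\alpha_I,\qquad\text{and}\qquad \alpha_i^2\log|\mathcal D_i|\le CB^2(i+\log R)^C. \tag{4}$$

**Lemma B.1.**

*(a) If $A$ is a matrix-valued process with $\|A_r\|\le C$, then $\{(A_rx)_r:\|x\|\le C\}$ is $1$-compressible.*

*(b) Take a constant number of $B$-compressible families. Let $\Theta_r$ depend on the history up to round $r$, and be bounded by $C$ and $C$-Lipschitz on a product of balls containing their values. Then the processes $\Theta_r(f_r^1,f_r^2,\dots)$ form a $B$-compressible family.*

*(c) The convex hull of a $B$-compressible family is $B$-compressible.*

*Proof.* (a) Rescale so that $\|A_r\|\le1$ and $\|x\|\le1$, and let $m=\lceil\alpha^{-2}\rceil$. Start with $\hat x=0$. In round $r$, let $v_1,\dots,v_m$ be the leading right singular vectors of $A_r$, or all of them if there are fewer. While some $|\langle v_j,x-\hat x\rangle|$ exceeds $\alpha$, add $\pm\alpha v_j$ to $\hat x$, using the sign of that inner product.

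Each update lowers $\|x-\hat x\|^2$ by at least $\alpha^2$, so there are at most $m$ updates in total. Let $\sigma_j$ be the singular values of $A_r$. After the updates of round $r$,

$$\|A_r(x-\hat x)\|^2\le\alpha^2\sum_{j\le m}\sigma_j^2+\sigma_{m+1}^2\le2\alpha^2 .$$

The list of updates $(r,j,\pm)$ determines the process $A_r\hat x$ without reference to $x$. There are at most $(2Rm+1)^m$ such lists.

(b) Project the covering processes onto the balls, take the product of the covers, and apply $\Theta_r$.

(c) Let $I$ be the least index with $\alpha_I\le\alpha/2$. Fix a history and a member of the convex hull. By (4), it lies within $\alpha/2$ of $\sum_{i\le I}\bar e^i$, where each $\bar e^i$ is the mean of a distribution on $\mathcal D_i$.

Average $n_i$ independent draws from this distribution. In each round, the expected distance of the average from $\bar e_r^i$ is at most $3\alpha_i/\sqrt{n_i}$. By the bounded-differences inequality, the distance exceeds

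$$3\alpha_i\big(1+\sqrt{2\log(2R)}\big)/\sqrt{n_i}$$

with probability at most $1/(2R)$. Some choice of draws therefore meets this bound in all rounds. Taking $n_i=\lceil CI^2\alpha_i^2\alpha^{-2}\log R\rceil$ makes the bound at most $\alpha/(2I)$.

All possible sums of such averages thus form an $\alpha$-cover. Its log-size is at most $\sum_in_i\log|\mathcal D_i|$. This has the required order by (4), since $\alpha_i>\alpha/4$. ∎

Each family below is indexed by all finite graphs, weights $P$, features of norm at most $C_H$, labels, and nodes of the given layer. The covers therefore do not depend on the clients' graph. We apply Lemma B.1 only $O(L)$ times, so the constants keep their stated dependence.

**Lemma B.2.** *Let $V,V'$ be $\mathcal W$-valued processes with $\|V_r-V_r'\|\le\lambda$, where $\lambda>0$. In every layer, the families*

$$z=z^{(l)}(V_r),\qquad a=\partial z^{(l)}(V_r)[U_r],\qquad \delta=\frac{z^{(l)}(V_r)-z^{(l)}(V_r')}{\lambda}$$

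*are $1$-compressible, with constants independent of $V,V',\lambda$.*

*Proof.* For $l=1$, use Lemma B.1(a) with $x=\hat h^{(1)}(v)$.

For the induction step, let $z'=z^{(l)}(V'_r)$ and $\psi(z,z')=\int_0^1\phi'(z'+t(z-z'))\,dt$. The map $\psi$ is $C_1$-Lipschitz, and $\|\psi\|_\infty\le C_0$. The three quantities in layer $l+1$ are averages, over neighbors, of

$$V\phi(z),\qquad U\phi(z)+V(\phi'(z)\odot a),\qquad \frac{V-V'}\lambda\phi(z)+V'(\psi(z,z')\odot\delta),$$

where the matrices are the blocks of layer $l+1$ in round $r$. Since $\|u\odot w\|\le\|u\|_\infty\|w\|$, these maps of $(z,z',a,\delta)$ are bounded by $C$ and $C$-Lipschitz on balls of constant radius. Apply Lemma B.1(b) and then (c). ∎

From now on, in a given layer $l$, write

$$z_r=z^{(l)}(W_r),\quad z_r^-=z^{(l)}(W_{r-1}),\quad a_r=\partial z^{(l)}(W_r)[U_r],\quad a_r^-=\partial z^{(l)}(W_{r-1})[U_r],$$

and $\delta_r=(z_r-z_r^-)/\rho$. All five families are $1$-compressible by Lemma B.2. Define the curvature terms by

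$$q_r=\frac{\phi'(z_r)-\phi'(z_r^-)}{\rho},\qquad \kappa_r=W_{r-1}^{(l+1)}(q_r\odot a_r^-)\qquad(l<L),$$

$$q_r=\frac{\nabla\ell(z_r,y)-\nabla\ell(z_r^-,y)}{\rho},\qquad \kappa_r=\langle q_r,a_r^-\rangle\qquad(l=L).$$

In both cases $\|q_r\|\le C_1\|\delta_r\|\le C$, and hence $\|\kappa_r\|\le C$.

**Lemma B.3.** *If $1/R\le\rho\le R^{-1/3}$, the family $\kappa$ is $R^{1/3}$-compressible. Under (H), it is $1$-compressible for every $\rho>0$.*

*Proof.* Under (H), we have $q_r=\int_0^1\phi''(z_r^-+t(z_r-z_r^-))\,dt\odot\delta_r$ for $l<L$. The analogous formula with $\nabla^2\ell$ holds for $l=L$. Lemma B.1(b) applies, with a union over the $c$ labels in the last layer.

For the general case, first let $l<L$. Divide the rounds into blocks of length $m=\lceil R^{1/3}\rceil$. The block of round $r$ starts from the index $r_0=m\lfloor(r-1)/m\rfloor$. Note that $m\rho\le2$.

*Step 1: few coordinates matter.* Call coordinate $j$ *heavy* in round $r$ if column $j$ of $W_{r-1}^{(l+1)}$ has norm above $\alpha$. The other coordinates contribute a vector of norm at most

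$$\alpha\sum_j|q_{r,j}||a^-_{r,j}|\le\alpha\|q_r\|\|a_r^-\|\le C\alpha$$

to $\kappa_r$.

Throughout a block, the norm of column $j$ is at most

$$\omega_j=\|\operatorname{col}_jW_{r_0}^{(l+1)}\|+\sum_{t\text{ in the block}}\|\operatorname{col}_j(W_t^{(l+1)}-W_{t-1}^{(l+1)})\|.$$

The triangle inequality gives $\|\omega\|\le C_W+m\rho\le C_W+2$. So at most $m'=\lceil(C_W+2)^2/\alpha^2\rceil$ coordinates are ever heavy in one block.

*Step 2: record their starting values.* Each covering process stores, for every block, a list of $m'$ numbers from a grid of mesh $\rho\alpha$ in $[-C,C]$. It assigns the $i$-th number to the $i$-th distinct coordinate that becomes heavy in the block, breaking ties by index. This assignment uses only the history so far.

For any graph and history, some choice of lists approximates $z_j^{(l)}(W_{r_0})$ within $\rho\alpha$ for all these coordinates. The logarithm of the number of choices is at most

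$$C(R/m)\,\alpha^{-2}\log(R/\alpha).$$

*Step 3: cover the increments.* By Lemma B.2 with $\lambda=m\rho$, the families

$$\frac{z_r-z^{(l)}(W_{r_0})}{m\rho}\qquad\text{and}\qquad\frac{z_r^--z^{(l)}(W_{r_0})}{m\rho}$$

are $1$-compressible. Cover them at scale $\alpha/m$, and cover $a^-$ at scale $\alpha$. This adds at most $Cm^2\alpha^{-2}\log^C(R/\alpha)$ to the log-size.

*Step 4: combine.* Steps 2 and 3 determine every heavy coordinate of $z_r$ and $z_r^-$ within $2\rho\alpha$. Substituting these values into the definition of $q_r$ gives $\hat q_{r,j}$ with $|\hat q_{r,j}-q_{r,j}|\le4C_1\alpha$. Set $\hat q_{r,j}=0$ on the other coordinates, so that $\|\hat q_r\|_\infty\le C$. If $\hat a$ is the approximation of $a^-$, then

$$\|W_{r-1}^{(l+1)}(\hat q_r\odot\hat a_r)-\kappa_r\|\le C\alpha+C_W\big(\alpha\|\hat q_r\|_\infty+4C_1\alpha\|a_r^-\|\big)\le C\alpha .$$

Since $R/m+m^2\le CR^{2/3}$, rescaling $\alpha$ proves the claim for $l<L$.

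For $l=L$, store the label, and record all $d_L\le c$ coordinates in Step 2. Steps 2 and 3 then give $z_r$ and $z_r^-$ within $C\rho\alpha$ in Euclidean norm. Hence they give $q_r$ and $\kappa_r$ within $C\alpha$, with the same bound on the size of the cover. ∎

**Lemma B.4.** *In each case of (1), the family of processes*

$$f_r=\rho^{-1}\langle\nabla F(W_r)-\nabla F(W_{r-1}),U_r\rangle,$$

*taken over all objectives $F$ allowed in that case, is $B$-compressible.*

*Proof.* By Lemma B.1(c), it suffices to treat a single loss $\mathcal L(\cdot;x)$.

In the general case $\rho=R^{-5/12}$, so Lemma B.3 applies. It also applies under (H). Let $b_r=(a_r-a_r^-)/\rho$, which is zero in layer $1$. In layer $l+1$, it is the average over neighbors of

$$U_r\big(\psi(z_r,z_r^-)\odot\delta_r\big)+\frac{W_r-W_{r-1}}{\rho}\big(\phi'(z_r)\odot a_r\big)+W_{r-1}\big(\phi'(z_r)\odot b_r\big)+\kappa_r .$$

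Here the matrices belong to layer $l+1$, and the other quantities are those defined for layer $l$. By Lemmas B.1–B.3 and induction, $b$ is $B$-compressible in every layer. In the last layer, $f_r=\langle\nabla\ell(z_r,y),b_r\rangle+\kappa_r$. Apply Lemma B.1(b) and take a union over the labels.

Under (D), a single loss is determined by its label and its unrolled computation tree. The tree has at most $LD^{L-1}$ internal nodes and $D^L$ leaves. Each internal node has between $1$ and $D$ children, so there are at most $\exp(LD^L)$ shapes. Round each leaf feature to a $(\rho\alpha/C)$-net of the feature ball. By Appendix A, this changes $f_r$ by at most $\alpha$. The resulting cover has log-size at most $CQ\log(R/\alpha)$. Finally, $|f_r|\le C$ by smoothness. ∎

**The forecaster.** Take the sets $\mathcal D_1,\dots,\mathcal D_I$ for the family in Lemma B.4, with $I=\lceil\log_2R\rceil$. Run exponential weights separately on each $\mathcal D_i$, with the losses specified below. We use its standard guarantee [26, Theorem 2.2]: for $M$ experts and any $R$ loss vectors with entries in $[-a,a]$, the learning rate $a^{-1}\sqrt{2\log M/R}$ gives regret at most $a\sqrt{2R\log M}$.

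Let $w_r^i$ be the current probability weights on $\mathcal D_i$, and define

$$\hat f_r(Y,U)=\sum_{i=1}^I\sum_{e\in\mathcal D_i}w_r^i(e)\,e_r(Y,U).$$

Here $e_r(Y,U)$ is evaluated on the past history extended by $(Y,U)$. Note that $|\hat f_r|\le3\alpha_0$.

Let $\mathcal U$ be a finite $\frac12$-net of the unit sphere in $\mathbb R^d$. Define $S_r(Y)$ to be the minimum-norm minimizer of $S\mapsto\max_{U\in\mathcal U}|\langle S,U\rangle-\hat f_r(Y,U)|$. By the net property and minimality, every vector $v$ satisfies

$$\|S_r(Y)-v\|\le2\max_{U\in\mathcal U}|\langle S_r(Y)-v,U\rangle|\le4\max_{U\in\mathcal U}|\hat f_r(Y,U)-\langle v,U\rangle|. \tag{5}$$

Taking $v=0$ gives $\|S_r(Y)\|\le12\alpha_0$.

After receiving $g_r$, put $v_r=(g_r-g_{r-1})/\rho$. Let $U_r\in\mathcal U$ maximize $|\hat f_r(W_r,U)-\langle v_r,U\rangle|$, and append $(W_r,U_r)$ to the history. Write

$$\hat f_r=\hat f_r(W_r,U_r),\qquad o_r=\langle v_r,U_r\rangle,\qquad \chi_r=\operatorname{sign}(\hat f_r-o_r).$$

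Give each expert $e$ the loss $\chi_re_r$.

Let $f$ be the process of the true objective. Convexity of the absolute value, the decomposition (4) on the realized history, and the regret bound give

$$\sum_r\big(|\hat f_r-o_r|-|f_r-o_r|\big)\le\sum_r\chi_r(\hat f_r-f_r)\le R\alpha_I+\sum_{i=1}^I3\alpha_i\sqrt{2R\log|\mathcal D_i|}=\tilde O(B\sqrt R).$$

We also have $\rho|f_r-o_r|\le\|\xi_r\|+\|\xi_{r-1}\|$. Finally, (5) with $v=v_r$ gives

$$\|\hat G_r(W_r)-\nabla F(W_r)\|\le4\rho|\hat f_r-o_r|+\|\xi_r\|.$$

Summing over $r$ proves (2). ∎

### B.3 Proof of Theorem 3.4

Each server step moves to a convex combination of two points of $\mathcal W$ and has length at most $\rho/(2K)$. Hence every $Y_{r,k}$ lies in $\mathcal W$ and within $\rho$ of $W_{r-1}$, so Lemma 3.3 applies.

The optimality condition and the nonexpansiveness of $\Pi$ give

$$\langle g,\Gamma(Y,g)\rangle\ge\|\Gamma(Y,g)\|^2,\qquad\|\Gamma(Y,g)-\Gamma(Y,g')\|\le\|g-g'\|. \tag{6}$$

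Nonexpansiveness also shows that $Y\mapsto\Gamma(Y)$ is $3C_F$-Lipschitz.

**One step.** Let $\tau=\rho/(2K\eta)$. For a step $Y\to Y^+$ in round $r$, put

$$u=\Gamma(Y,\hat G_r(Y)),\qquad E_r(Y)=\|\hat G_r(Y)-\nabla F(Y)\|,\qquad\theta=\min\{1,\tau/\|u\|\},$$

with $\theta=1$ if $u=0$. Then $Y^+=Y-\eta\theta u$ and $\theta\|u\|\le\tau$. Smoothness and (6) yield

$$F(Y^+)\le F(Y)-\frac\eta2\theta\|u\|^2+\eta\tau E_r(Y).$$

Now $\theta\|u\|^2=\min\{\|u\|^2,\tau\|u\|\}\ge\tau(\|u\|-\tau)$, and $\|\Gamma(Y)\|\le\|u\|+E_r(Y)$. Therefore

$$X_r(Y):=\|\Gamma(Y)\|-3E_r(Y)\le\tau+\frac{2\,(F(Y)-F(Y^+))}{\eta\tau}.$$

Let $\bar X_r=K^{-1}\sum_{k<K}X_r(Y_{r,k})$. The values of $F$ on $\mathcal W$ differ by at most $2C_FC_W$, so telescoping gives

$$\frac1R\sum_r\bar X_r\le\tau+\frac{8C_FC_W}{\rho R}. \tag{7}$$

**The queried points.** The path of round $r$ and the function $X_r$ are determined before $k_r$ is drawn. Hence the variables $X_r(W_r)-\bar X_r$ are martingale differences. They are bounded by $C\rho$, because the path has diameter at most $\rho$, the maps $\Gamma$ and $\nabla F$ are Lipschitz, and $\|S_r\|\le C$. Their average thus has $L^2$ norm at most $C\rho/\sqrt R$. Also, $\tau\le C\rho/\sqrt R$.

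Put $A=R^{-1}\sum_{r=1}^R\|\Gamma(W_r,g_r)\|$. By (6),

$$A\le\frac1R\sum_r\big(X_r(W_r)+3E_r(W_r)+\|\xi_r\|\big).$$

Combining (2), (7) and Minkowski's inequality, and then using (1), we obtain

$$(\mathbb EA^2)^{1/2}\le\frac C{\rho R}+\tilde O\Big(\frac{\rho B}{\sqrt R}\Big)+C\sigma=\tilde O\big(B^{1/2}R^{-3/4}\big)+C\sigma .$$

**The output.** For each of the $\lceil R/2\rceil$ selected rounds, at least $R/2$ rounds have a value of $\|\Gamma(W_r,g_r)\|$ that is at least as large. Each selected value is therefore at most $2A$. By (6),

$$\mathbb E\|\Gamma(\hat W)\|^2\le8\,\mathbb EA^2+\frac4R\sum_{r=1}^R\mathbb E\|\xi_r\|^2\le\tilde O(BR^{-3/2})+C\sigma^2 .\qquad∎$$

## Appendix C: Proof of Theorem 3.5

In this appendix, constants may depend on $\phi$, $\ell$ and the hidden widths.

**A bounded representation of $F$.** Put $\Lambda=2C_W$. For a function on $\mathcal W$ of the form $f(W)=\sum_{j\ge0}\langle T_j,W^{\otimes j}\rangle$, let $\|f\|_{\mathcal A}$ be the infimum of $\sum_j\Lambda^j\|T_j\|$ over all such representations. This norm is countably subadditive. It is also submultiplicative, because $\|T\otimes T'\|=\|T\|\|T'\|$. So if $\phi(t)=\sum_k\phi_kt^k$, then

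$$\|\phi\circ f\|_{\mathcal A}\le\sum_k|\phi_k|\,\|f\|_{\mathcal A}^k,$$

and the right side is finite by (E).

Every coordinate of $z^{(1)}$ has norm at most $a_1=\Lambda C_H$. Every entry of $W$ has norm at most $\Lambda$, and averaging preserves norm bounds. By induction, every coordinate of $z^{(l+1)}$ has norm at most $a_{l+1}=d_l\Lambda\sum_k|\phi_k|a_l^k$. The Taylor series of each $\ell(\cdot,y)$ converges absolutely everywhere, so the same argument bounds $\|F\|_{\mathcal A}$. Therefore

$$F(W)=\langle\theta^*,\Phi(W)\rangle,\qquad\Phi(W)=(\Lambda^{-j}W^{\otimes j})_{j\ge0},\qquad\|\theta^*\|\le C_*,$$

in the Hilbert direct sum of the tensor spaces. The constant $C_*$ depends on neither the graph nor $d_0$.

**The forecaster.** On $\mathcal W$, we have $\|\partial^2\Phi\|_{\rm op}^2\le C_W^{-4}\sum_jj^44^{-j}$. So the operator

$$A_r(Y)=\big(\partial\Phi(Y)-\partial\Phi(W_{r-1})\big)/\rho$$

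has operator norm at most $C$ when $\|Y-W_{r-1}\|\le\rho$.

Set $S_r(Y)=A_r(Y)^*\theta_r$. Starting from $\theta_1=0$, update $\theta_r$ by projected online subgradient descent on the ball $\|\theta\|\le C_*$, with losses

$$\theta\mapsto\big\|A_r(W_r)^*\theta-(g_r-g_{r-1})/\rho\big\|.$$

For convex $C$-Lipschitz losses on this ball, step size $C_*/(C\sqrt R)$ gives regret at most $CC_*\sqrt R$ [29]. The loss of $\theta^*$ in round $r$ is $\|\xi_r-\xi_{r-1}\|/\rho$, and $\|S_r\|\le CC_*$. Thus (2) holds with $B=1$ and without logarithms. Appendix B.3 uses no other property of the forecaster, so it gives the stated rate.

**Running time.** The vector $\theta_r$ is a linear combination of at most $2r$ vectors of the form $\partial\Phi(W_t)[u]$. Since $\langle\Phi(W),\Phi(Y)\rangle=(1-\langle W,Y\rangle/\Lambda^2)^{-1}$, we have

$$\langle\partial\Phi(W)[u],\Phi(Y)\rangle=\frac{\langle u,Y\rangle}{\Lambda^2\,(1-\langle W,Y\rangle/\Lambda^2)^2}.$$

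The gradient of this expression in $Y$ costs $O(d)$ operations. So evaluating $S_r$ costs $O(Rd)$, as does updating $\theta_r$ and its norm. The $RK$ server steps cost $O(dR^2K)=O(dR^{5/2})$ in total. ∎
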